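# Continuity and Discontinuity of the Solution Selected by an Inertial Extragradient Algorithm for Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** When an equilibrium problem has many solutions, a convergent algorithm selects one of them. We ask whether the solution selected by the self-adaptive inertial extragradient algorithm of Wairojjana, ur Rehman, De la Sen and Pakkaranang depends continuously on the starting point. We use the largest admissible inertial factors and relaxation parameters bounded away from zero. For monotone bifunctions that satisfy the usual convergence assumptions and are uniformly continuous on bounded sets, the selection is norm continuous at every starting point whose run does not terminate. For pseudomonotone bifunctions this is false. We construct a Lipschitz variational inequality in $\ell^2$, satisfying the other assumptions, for which the selection jumps at every point of a prescribed closed nowhere dense subset of a line. The jumps persist however much the stepsize is reduced. They are nevertheless caused by discretization: we prove that a Lipschitz operator on a Hilbert space is pseudomonotone if and only if its flow is nonexpansive up to changes of time. Finally, even for a strict pseudocontraction, the selection need not be uniformly continuous on bounded sets.

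**Keywords:** equilibrium problems; pseudomonotone bifunction; extragradient method; dependence on initial data; fixed point problems; variational inequality problems

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $f:\mathcal E\times\mathcal E\to\mathbb R$. The equilibrium problem [2] is to

$$\text{find } p\in\mathcal K \text{ with } f(p,y)\ge0 \text{ for all } y\in\mathcal K. \tag{1}$$

Its solution set is denoted by $EP$ and is assumed nonempty. The choice $f(x,y)=\langle Fx,y-x\rangle$ gives a variational inequality, and $F=I-T$ gives a fixed point problem.

Quoc et al. [4] adapted Korpelevich's extragradient method [3] to (1). Hieu et al. [5] supplied a stepsize rule that needs no Lipschitz-type constants, and Vinh and Muu [6] added a safeguarded inertial term. Wairojjana et al. [1] combined these devices with relaxation. Their Theorem 1 states that, for pseudomonotone $f$, the iterates $u_n$ converge weakly to a solution, which is also the norm limit of their projections onto $EP$. The algorithm therefore defines a map

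$$R:\mathcal K\to EP,\qquad R(u_0)=\lim_{n\to\infty}P_{EP}(u_n).$$

We ask whether $R$ is continuous. In other words, can an arbitrarily small error in the starting point change the answer by a definite amount?

For the proximal point method for a monotone operator, and for Mann's method, each step is nonexpansive, and hence so is the limit map [7]. Extragradient steps do not fit this framework; see Gorbunov et al. [8]. The closest estimate known to us is due to Zhang et al. [9] and concerns convex–concave problems with a fixed stepsize. For starting points at distance $\delta$, it bounds the squared deviation of the averaged outputs after $n$ steps by $\min\{\delta^2e^{O(n)},\delta^2+O(n^2)\}$. This says nothing about the limits. Exponential growth of initial errors does occur for Nesterov's inertial method, as shown by Attia and Koren [10].

Under the parameter conventions of Section 3, we obtain the following answers.

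1. If $f$ satisfies the assumptions of [1], is uniformly continuous on bounded sets and is **monotone**, then $R$ is norm continuous at every point whose run does not terminate. Without inertia it is continuous everywhere (Theorem 1).
2. If $f$ is only **pseudomonotone**, then $R$ can be discontinuous at such points, even for an unconstrained Lipschitz variational inequality and all small stepsizes (Theorem 2). By Theorem 1, this requires infinite dimension.
3. In the monotone case there is no modulus of continuity depending only on the parameters, the Lipschitz constant and the distance to $EP$, already in $\mathbb R^4$ (Theorem 3).
4. In continuous time and without constraints, pseudomonotonicity of a Lipschitz operator is equivalent to nonexpansiveness up to changes of time. In particular, weak limits of orbits depend nonexpansively on the starting point (Theorem 4).

Several ingredients have classical sources. Comparing discrete and continuous trajectories on a common clock is in the spirit of Kobayashi's inequality [11,12]. Sums of monotone operators with rapidly decreasing weights were used by Baillon [13] and Güler [14] to disprove strong convergence, and Hundal [15] used chains of small-angle projections for the same purpose. Our construction adds a mechanism that detects the damping introduced by the algorithm and records it in the limit. Theorem 4 is related to the Borg–Hartman–Olech criterion for orbital stability of smooth vector fields [16], and to the nonexpansiveness of Moreau's sweeping process [17].

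Section 2 collects the tools. Section 3 states the algorithm and proves continuity, and Section 4 constructs the discontinuous example. Sections 5 and 6 treat fixed point problems and variational inequalities in continuous time.

## 2. Preliminaries

The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $\mathcal K$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ on $\mathcal K$. We use the four conditions of [1] and one more.

- **(f1)** $f$ is pseudomonotone, and $f(x,x)=0$ for $x\in\mathcal K$.
- **(f2)** $f(x,z)\le f(x,y)+f(y,z)+k_1\|x-y\|^2+k_2\|y-z\|^2$ on $\mathcal E$, for some $k_1,k_2>0$.
- **(f3)** $\limsup f(x_n,y)\le f(x,y)$ whenever $x_n,y\in\mathcal K$ and $x_n\rightharpoonup x$.
- **(f4)** $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal E$ for every $x$.
- **(f5)** $f$ is uniformly continuous on bounded subsets of $\mathcal E\times\mathcal E$.

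If $f(x,y)=\langle Fx,y-x\rangle$ with $F$ $L$-Lipschitz, then (f2) holds with $k_1=k_2=L/2$, and (f4) and (f5) hold as well.

For a Lipschitz operator $A$, let $S_A(t)x$ denote the *orbit* from $x$, that is, the solution of $\dot x=-Ax$. If $A$ is monotone, $S_A(t)$ is nonexpansive. Hence the speed of an orbit and its distance to each zero of $A$ are nonincreasing. In finite dimension, if $A$ is the gradient of a convex function that attains its minimum, every orbit converges to a zero [12].

If $A$ and $B$ are monotone and Lipschitz, differentiating the squared distance gives

$$\|S_{A+B}(s)x-S_A(s)x\|\le\int_0^s\|BS_A(t)x\|\,dt. \tag{2}$$

For a closed convex cone $C$, the operator $I-P_C$ is the gradient of $\frac12\operatorname{dist}(\cdot,C)^2$. It is firmly nonexpansive, takes values in the polar cone, and satisfies $\langle x-P_Cx,x\rangle=\operatorname{dist}(x,C)^2$ [7].

We also use an elementary estimate. Suppose a nonnegative quantity $Q$ starts at $Q_0$ and undergoes, in any order, increases of $Q$ totalling at most $\Sigma_1$ and increases of $\sqrt Q$ totalling at most $\Sigma_2$. Then

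$$\sqrt Q\le\sqrt{Q_0}+\sqrt{\Sigma_1}+\Sigma_2. \tag{3}$$

This follows by induction from $\sqrt{(\sqrt a+c)^2+b}\le\sqrt{a+b}+c$.

We say that $A$ *carries $x$ to $y$ within $\varepsilon$* if $Ay=0$ and $\|S_A(s)x-y\|<\varepsilon$ at some time $s$. For monotone $A$ the inequality then holds at all later times.

**Lemma 1.** *Let a monotone Lipschitz operator $A$ carry $x$ to $y$ within $\varepsilon$ at time $s$. There is $\lambda>0$ such that every monotone $\lambda$-Lipschitz operator $B$ with $B0=0$ has the following properties.*

*(a) $\|S_{A+B}(s)x-y\|<\varepsilon$.*

*(b) If the orbit of $B$ from $y$ stays in $A^{-1}(0)$ and converges to $y'$, then $A+B$ carries $x$ to $y'$ within $\varepsilon$.*

**Proof.** Part (a) follows from (2). In (b), the orbit of $B$ from $y$ is also an orbit of $A+B$, so $(A+B)y'=0$. The claim now follows from (a) and nonexpansiveness. ∎

The next lemma provides an operator that turns a vector into an orthogonal direction with almost no loss of norm.

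**Lemma 2.** *Let $W$ be a two-dimensional subspace, let $\mathbf e\perp W$ be a unit vector, and let $0<\alpha<1$. There are closed convex cones $C_1\supset\dots\supset C_m$ and positive weights $\omega_j$ with sum $1$ such that $G=\sum_j\omega_j(I-P_{C_j})$ has the following properties.*

*(a) $Gx$ lies in $W\oplus\mathbb R\mathbf e$ and depends only on the component of $x$ in that space. Moreover, $G$ commutes with the orthogonal transformations of $W$.*

*(b) $G^{-1}(0)=C_m=\{x:P_Wx=0,\ \langle x,\mathbf e\rangle\ge0\}$, and $\langle Gx,\mathbf e\rangle\le0$ for all $x$.*

*(c) The orbit from $w\in W$ has its $W$-component in $[0,1]w$, and converges to $\alpha'\|w\|\mathbf e$ for some $\alpha'\in[\alpha,1]$.*

We call $G$ a *transfer from $W$ to $\mathbf e$ with efficiency $\alpha$*.

**Proof.** Let $m\ge2$. Let $C_j$ consist of the vectors whose component in $W\oplus\mathbb R\mathbf e$ is zero or makes an angle at most $(1-j/m)\pi/2$ with $\mathbf e$. Then (a) and (b) hold for any positive weights.

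By homogeneity and symmetry it suffices to prove (c) for one unit vector $w$. Put $y_0=w$ and $y_j=P_{C_j}y_{j-1}$, so that $y_m=\cos^m(\pi/(2m))\,\mathbf e$. The orbit of $I-P_{C_j}$ from $y_{j-1}$ runs along the segment to $y_j$, which lies in all the earlier cones. Repeated use of Lemma 1 gives weights for which $G$ carries $w$ to $y_m$ within any prescribed error. Normalizing the weights only rescales time.

The orbit converges to a zero $\alpha'\mathbf e$ with $\alpha'\le1$. If $m$ is large and the error is small, then $\alpha'\ge\alpha$. By symmetry the $W$-component stays in $\mathbb Rw$. It cannot vanish, because $W^\perp$ is invariant in both directions of time. Its norm is at most $1$, because the norm of the orbit is nonincreasing. ∎

## 3. The Algorithm and the Continuity of Its Limit

Fix $\xi_0>0$, $\mu\in(0,1)$, $\theta\in[0,1)$, numbers $\beta_n\in[\beta,1]$ with $\beta>0$, and numbers $\rho_n\ge0$ with $\rho:=\sum\rho_n<\infty$. Put

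$$\kappa=\beta(1-\mu)/2.$$

The following is Algorithm 1 of [1] with the largest admissible inertial factor. Taking $\theta=0$ removes the inertia. We write $\mathbb B(s)$ for the closed ball of radius $s$ about $0$.

**Algorithm 1.** Set $u_{-1}=u_0=x\in\mathcal K$. For $n\ge0$:

**Step 1.** Compute
$$w_n=u_n+P_{\mathbb B(\rho_n)}\big(\theta(u_n-u_{n-1})\big),\qquad v_n=\operatorname*{argmin}_{y\in\mathcal K}\{\xi_nf(w_n,y)+\tfrac12\|y-w_n\|^2\}.$$
If $w_n=v_n$, terminate.

**Step 2.** Compute
$$z_n=\operatorname*{argmin}_{y\in\mathcal K}\{\xi_nf(v_n,y)+\tfrac12\|y-w_n\|^2\},\qquad u_{n+1}=(1-\beta_n)w_n+\beta_nz_n.$$

**Step 3.** With $D_n=\|w_n-v_n\|^2+\|z_n-v_n\|^2$, set
$$\xi_{n+1}=\min\Big\{\xi_n,\ \frac{\mu D_n}{2[f(w_n,z_n)-f(w_n,v_n)-f(v_n,z_n)]_+}\Big\}.$$
A quotient with zero denominator is read as $+\infty$.

A run that terminates at index $n$ has $w_n\in EP$. We continue it by setting all later points equal to $w_n$ and keeping the stepsize.

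Call an index $n$ *good* if $\mu\xi_n/\xi_{n+1}\le(1+\mu)/2$, and *bad* otherwise.

The next lemma is essentially Lemmas 6 and 7 and Theorem 1 of [1]. We include a proof because the argument there uses $\sum\|u_n-u_{n-1}\|<\infty$, whereas the safeguard gives only $\sum\|w_n-u_n\|<\infty$.

**Lemma 3.** *Assume (f1)–(f4).*

*(a) We have $\xi_n\ge\xi_*:=\min\{\xi_0,\mu/(2\max\{k_1,k_2\})\}$. The number of bad indices is at most a constant $n_{\rm bad}$ independent of $x$.*

*(b) At each good index and for all $y\in\mathcal K$,*
$$\|u_{n+1}-y\|^2\le\|w_n-y\|^2-\kappa D_n+2\beta_n\xi_nf(v_n,y). \tag{4}$$

*(c) We have $\sum D_n<\infty$, and $u_n,w_n,v_n,z_n$ converge weakly to one point $R(x)\in EP$.*

**Proof.** Condition (f2) gives the lower bound. A bad index multiplies the stepsize by less than $2\mu/(1+\mu)<1$, which proves (a).

The two optimality conditions and the stepsize rule give
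$$\begin{aligned}
\xi_n[f(v_n,y)-f(v_n,z_n)]&\ge\langle w_n-z_n,y-z_n\rangle,\\
\xi_n[f(w_n,z_n)-f(w_n,v_n)]&\ge\langle w_n-v_n,z_n-v_n\rangle,\\
\xi_n[f(v_n,z_n)+f(w_n,v_n)-f(w_n,z_n)]&\ge-\mu\xi_nD_n/(2\xi_{n+1}).
\end{aligned}$$
Adding them and expanding the inner products yields
$$\|z_n-y\|^2\le\|w_n-y\|^2-(1-\mu\xi_n/\xi_{n+1})D_n+2\xi_nf(v_n,y).$$
Convexity of the squared norm gives (4).

For $p\in EP$ we have $f(v_n,p)\le0$. Since $\|w_n-u_n\|\le\rho_n$, inequality (4) shows that $\|u_n-p\|$ converges and $\sum D_n<\infty$. Thus the mutual distances of $u_n,w_n,v_n,z_n,u_{n+1}$ tend to zero, and (4) gives $\liminf f(v_n,y)\ge0$ for all $y\in\mathcal K$. By (f3), all weak cluster points lie in $EP$. Opial's lemma [7] completes the proof. ∎

For monotone Lipschitz variational inequalities, Minty's lemma replaces (f3) in the last step, as in [1, Section 5]. We make no other use of (f3).

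**Lemma 4.** *Assume (f1)–(f5), and consider starting points in a bounded set.*

*(a) The runs are uniformly bounded. If the run from $x$ has not terminated before index $N$, then $w_N$ depends continuously on the starting point at $x$.*

*(b) For every $\varepsilon>0$ there is $\delta>0$ such that, for any two runs and any indices $n,m$,*
$$\|w'_m-v_n\|+\sqrt{D_n}\le\delta\quad\Longrightarrow\quad D'_m\le\varepsilon.$$

Here and below, primes refer to the second run.

**Proof.** By (f5), $f$ is bounded on bounded sets. Convexity then gives $f(a,y)\ge-C(1+\|y\|)$, uniformly for bounded $a$. Hence the minimizer of $\xi f(a,\cdot)+\frac12\|\cdot-w\|^2$ on $\mathcal K$ is bounded when $(\xi,a,w)$ is bounded. By strong convexity and (f5), it is continuous in $(\xi,a,w)$.

A good step increases the distance to a fixed solution by at most $\rho_n$, and there are at most $n_{\rm bad}$ other steps. This gives uniform boundedness. The stepsize rule is continuous where $D_n>0$, so (a) follows.

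For (b), let $o(1)$ denote quantities that tend to zero uniformly as $\delta\to0$. For bounded $y\in\mathcal K$, optimality of $v_n$ gives
$$f(w_n,y)\ge f(w_n,v_n)+\langle w_n-v_n,y-v_n\rangle/\xi_n\ge-o(1).$$
Thus $\|a-v_n\|=o(1)$ implies $f(a,y)\ge-o(1)$ and $f(a,v_n)=o(1)$. Comparison with the competitor $v_n$ shows that the minimizer of $\xi'_mf(a,\cdot)+\frac12\|\cdot-w'_m\|^2$ is within $o(1)$ of $w'_m$. Apply this first with $a=w'_m$ and then with $a=v'_m$. ∎

Two runs may use different stepsizes, so we compare them at equal times rather than at equal indices. Assign to step $n$ an interval $[t_n,t_{n+1})$ of length $\tau_n>0$. For $t=t_n+s\tau_n$ in this interval, put
$$U(t)=(1-s)w_n+su_{n+1},\qquad V(t)=s(1-s)\|u_{n+1}-w_n\|^2.$$
The function $V$ is continuous, while $U$ jumps by at most $\rho_{n+1}$ at $t_{n+1}$. Inside the interval,
$$\|U-v_n\|\le\sqrt{D_n},\qquad\|\dot U\|\le\sqrt{2D_n}/\tau_n,$$
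and for every $y$,
$$2\langle\dot U,U-y\rangle+\dot V=\frac{\|u_{n+1}-y\|^2-\|w_n-y\|^2}{\tau_n}. \tag{5}$$

**Theorem 1.** *Assume (f1)–(f5). Suppose that the run from $x\in\mathcal K$ does not terminate, or that $\theta=0$. Then $R$ is norm continuous at $x$ in each of the following cases:*

*(i) $f$ is monotone;*

*(ii) the run from $x$ converges in norm, as it always does when $\dim\mathcal E<\infty$.*

**Proof.** Suppose first that the run from $x$ does not terminate. Let a second run start at $x'$, with $\|x'-x\|\le1$.

(i) Take $N$ beyond the last bad index of the first run, and start both clocks at index $N$. Use the durations $\tau_n=\beta_n\xi_n$ and $\tau'_m=\beta_m\xi'_m$. They lie in $[\tau_*,\xi_0]$, where $\tau_*=\beta\xi_*$. Set
$$Q=\|U-U'\|^2+V+V'.$$

Suppose that at time $t$ the runs are in steps $n$ and $m$, with $m$ good. Apply (4) and (5) to the first run with $y=v'_m$, and to the second with $y=v_n$. Since $f(v_n,v'_m)+f(v'_m,v_n)\le0$,
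$$\begin{aligned}
\dot Q&\le-\frac{\kappa D'_m}{\tau'_m}+2\langle\dot U,v'_m-U'\rangle+2\langle\dot U',v_n-U\rangle\\
&\le-\frac{\kappa D'_m}{\xi_0}+\frac6{\tau_*}\sqrt{D_nD'_m}\ \le\ \frac{9\xi_0}{\kappa\tau_*^2}\,D_n.
\end{aligned}$$
The last bound involves only the first run. By (3), over any stretch of good steps of the second run, $\sqrt Q$ increases by at most
$$\varepsilon_N=C\Big(\sum_{n\ge N}D_n\Big)^{1/2}+2\sum_{n\ge N}\rho_n,$$
with $C$ independent of $N$ and $x'$. By Lemma 3, $\varepsilon_N\to0$. After enlarging $C$, the number $\varepsilon_N$ also bounds $\sqrt{D_n}$ for $n\ge N$, and the displacement of $U$ over any time interval of length $\xi_0$.

At the beginning of a bad step $m$ we have $\|w'_m-v_n\|\le\sqrt Q+\varepsilon_N$. Lemma 4(b) then controls $D'_m$, and hence $V'$ and the motion of $U'$ during that step.

Consequently there is a nondecreasing function $\Omega$, independent of $N$ and $x'$, with $\Omega(0+)=0$ and the following property. Throughout each good stretch or single bad step, including its final jump,
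$$\sqrt Q\le\Omega\big(\sqrt{Q_{\rm start}}+\varepsilon_N\big).$$
There are at most $2n_{\rm bad}+1$ such pieces. Thus $\sup_tQ(t)$ is as small as we wish once $\varepsilon_N$ and $Q(0)=\|w_N-w'_N\|^2$ are small. Choose $N$ first, and then choose $x'$ near $x$ by Lemma 4(a). Finally, $U(t)-U'(t)\rightharpoonup R(x)-R(x')$, so $\|R(x)-R(x')\|^2\le\sup_tQ(t)$.

(ii) Let $p=R(x)$. A good step $m$ increases $\|w'_m-p\|$ by at most $\rho_{m+1}$. A bad step is controlled by Lemma 4(b), with the constant run at $p$ as the first run. The distance $\|w'_N-p\|$ is small when $N$ is large and $x'$ is near $x$. We conclude as in (i).

If $\theta=0$ and the run terminates at index $N$, we may take all $\rho_n=0$. The proof of (ii) then applies with $p=w_N$. ∎

For the examples we need to compare a run with an orbit.

**Lemma 5.** *Let $\mathcal K=\mathcal E$ and $f(x,y)=g(x)\langle Mx,y-x\rangle$, where $g\ge0$ and $M$ is monotone and Lipschitz. Suppose that all indices $n\ge N$ are good. Put $\tau_n=\beta_n\xi_ng(v_n)$ and $t_n=\sum_{N\le i<n}\tau_i$, so that $u_{n+1}=w_n-\tau_nMv_n$.*

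*(a) If $Mp=0$, then $\|w_n-p\|\le\|w_N-p\|+\rho$ for $n\ge N$, and*
$$\sum_{n\ge N}\big(\kappa D_n+2\tau_n\langle Mv_n,v_n-p\rangle\big)\le(\|w_N-p\|+\rho)^2.$$

*(b) If $X$ is an orbit of $M$ and $\ell_i=\int_{t_i}^{t_{i+1}}\|\dot X\|\,dt$, then for $n\ge N$,*
$$\|w_n-X(t_n)\|\le\|w_N-X(0)\|+\rho+\Big(\frac1\kappa\sum_{N\le i<n}\ell_i^2\Big)^{1/2}.$$

**Proof.** Part (a) follows by summing (4) with $y=p$ and using $\|w_n-u_n\|\le\rho_n$.

For (b), suppose $\tau_n>0$ and use (4) and (5) with $y=X(t)$. Since $\langle Mv_n,X-v_n\rangle\le\langle MX,X-v_n\rangle$, we obtain
$$\frac{d}{dt}\big(\|U-X\|^2+V\big)\le-\frac{\kappa D_n}{\tau_n}+2\langle MX,U-v_n\rangle.$$
Integration gives
$$\|u_{n+1}-X(t_{n+1})\|^2-\|w_n-X(t_n)\|^2\le-\kappa D_n+2\ell_n\sqrt{D_n}\le\ell_n^2/\kappa.$$
If $\tau_n=0$, the same bound is immediate from (4). Now apply (3). ∎

## 4. Discontinuity for Pseudomonotone Problems

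**Theorem 2.** *Fix the parameters of Algorithm 1 and a nonempty closed nowhere dense set $Z\subset\mathbb R$. There are a Lipschitz operator $F$ on $\mathcal K=\mathcal E=\mathbb R\times\ell^2$ and a point $x_1\in\ell^2$ with the following properties.*

*(a) The bifunction $\langle Fx,y-x\rangle$ satisfies (f1)–(f5), and $EP$ is a half-plane.*

*(b) For each $\zeta\in Z$, the run from $(\zeta,x_1)$ does not terminate, and*
$$\limsup_{\zeta'\to\zeta}\|R(\zeta',x_1)-R(\zeta,x_1)\|\ge\tfrac1{50}\operatorname{dist}\big((\zeta,x_1),EP\big)>0.$$

*(c) Part (b) remains true, with the same $F$ and $x_1$, when $\xi_0$ is replaced by any smaller positive number.*

The idea is to pass a vector through infinitely many orthogonal blocks with little loss of norm. In each block, one part of the vector rests while another part rotates for a very long time. The sizes of the two parts are then compared, and a large deficit is recorded in a coordinate $h$. An exact orbit has no such deficit. A run whose effective stepsizes $\tau_n$ are bounded below eventually damps the rotating part, and $h$ increases. A scalar factor in $F$ makes these stepsizes square summable for $\zeta\in Z$ and bounded below for $\zeta\notin Z$.

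**Proof.** Put $q=1+\rho$ and $r=300q$.

*Step 1: the building blocks.* Write a point of $\ell^2$ as
$$(h;\ a_1,b_1,c_1;\ a_2,b_2,c_2;\ \dots),\qquad h,a_k,c_k\in\mathbb R,\quad b_k\in\mathbb R^2.$$
Let $\mathbf h,\mathbf a_k,\mathbf c_k$ be the corresponding unit vectors, and let $\mathbf b_k$ be a unit vector in the $b_k$-plane. Choose $\alpha_k\in(0,1)$ with $\prod\alpha_k^2\ge1/2$. Stage $k$ consists of four monotone $1$-Lipschitz operators vanishing at $0$:

- $J_k$ rotates $b_k$ by a right angle and annihilates the other coordinates.
- $G_k$ is a transfer from the $b_k$-plane to $\mathbf c_k$, with efficiency $\alpha_k$.
- $E_k=I-P_{H_k}$, where $H_k$ is the half-space $\{a_k-2c_k-h\le0\}$.
- $T_k$ is a transfer from the $(a_k,c_k)$-plane to $(\mathbf a_{k+1}+\mathbf b_{k+1})/\sqrt2$, with efficiency $\alpha_k$.

Set
$$M=\sum_{k\ge1}\big(\lambda_{k,1}J_k+\lambda_{k,2}G_k+\lambda_{k,3}E_k+\lambda_{k,4}T_k\big),$$
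and let $M_k$ be the sum of the stages before $k$, with $M_1=0$.

The positive weights are chosen in the order written. The first is at most $1/(12r)$, and each later one is at most half its predecessor. Thus every tail sum of weights is at most twice its first term, and $\|Mx\|\le1$ on $\mathbb B(6r)$. Steps 2, 6 and 7 impose finitely many further upper bounds on each weight. **Each bound depends only on the fixed data and the earlier weights**, so all can be met.

*Step 2: the exact orbit.* Let $r_1=2r$, and define points $x_k=r_k(\mathbf a_k+\mathbf b_k)$ recursively as follows.

The orbit of $\lambda_{k,1}J_k+\lambda_{k,2}G_k$ from $x_k$ is
$$t\mapsto\exp(-t\lambda_{k,1}J_k)\,S_{G_k}(\lambda_{k,2}t)x_k.$$
It satisfies $\|b_k\|\le a_k$, so it stays in the zero set of every earlier operator. It converges to $\hat x_k=r_k(\mathbf a_k+\alpha'\mathbf c_k)$, where $\alpha_k\le\alpha'\le1$. Since $\alpha'>1/2$, we have $E_k\hat x_k=0$.

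Along the orbit of $T_k$ from $\hat x_k$, the pair $(a_k,c_k)$ remains a nonnegative multiple of its initial value. This orbit therefore also stays in the zero set of every earlier operator. Its limit is $x_{k+1}$, with $\alpha_k^2r_k\le r_{k+1}\le r_k$. In particular, $r\le r_k\le2r$ for all $k$.

Apply Lemma 1(b) three times in each stage. With sufficiently small weights, $M_k$ carries $x_1$ to $x_k$ within $1$, at a time $s_k\ge k$ determined by $M_k$. By Lemma 1(a), taking $\lambda_{k,1}$ small also ensures that $X(t)=S_M(t)x_1$ satisfies
$$\|X(s_k)-x_k\|<1\qquad(k\ge1). \tag{6}$$

*Step 3: the operator $F$.* Let $\sigma(x)=\langle Mx,x\rangle$. The rotations contribute nothing to $\sigma$, so it is a weighted sum of squared distances to all the cones used above, with total weight at most $1$. Hence $\sqrt\sigma$ is $1$-Lipschitz, and
$$\sigma(x)=0\iff x\in\mathbb R_+\mathbf h\iff Mx=0.$$

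Put $\gamma=\kappa/(10r^2)$ and $\phi(\zeta)=\min\{1,\operatorname{dist}(\zeta,Z)\}$. Define
$$F(\zeta,x)=g(\zeta,x)\,(0,Mx),\qquad g(\zeta,x)=\frac{\mu}{5\xi_0}\cdot\frac{\phi(\zeta)+\gamma\min\{1,\sigma(x)\}}{\max\{1,\|Mx\|\}}.$$

The factor $g$ is nonnegative and vanishes only where $Mx=0$. Thus $\langle F(\zeta,x),(\zeta',y)-(\zeta,x)\rangle\ge0$ implies $\langle Mx,y-x\rangle\ge0$, and then $\langle My,y-x\rangle\ge0$. So $F$ is pseudomonotone, and $EP=\mathbb R\times\mathbb R_+\mathbf h$.

The function $\phi+\gamma\min\{1,\sigma\}$ is bounded by $2$ and is $3$-Lipschitz. The map $P_{\mathbb B(1)}M$ is bounded by $1$ and is $1$-Lipschitz. Hence $F$ is $(\mu/\xi_0)$-Lipschitz.

On bounded sets, $M$ is a uniform limit of continuous maps of finitely many coordinates. So $M$, and therefore $F$, sends weakly convergent sequences to norm convergent ones. This gives (f3) and proves (a).

*Step 4: estimates for all runs.* Run the algorithm from $(\zeta,x_1)$ with an initial stepsize $\xi\le\xi_0$. By Lemma 3(a) the stepsize never changes, so all indices are good. The coordinate $\zeta$ is constant, and we suppress it. Put $\delta=(\xi/\xi_0)\phi(\zeta)$.

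Lemma 5(a) gives $\|w_n\|\le3r$, hence $\|v_n\|\le6r$, and
$$\sum_n\big(\kappa D_n+2\tau_n\sigma(v_n)\big)\le9r^2. \tag{7}$$
The definition of $g$ gives
$$\frac{\beta\mu\delta}5\le\tau_n\le\min\{1,\delta+\gamma\sigma(v_n)\},\qquad\sqrt{D_n}\ge\frac{\mu\delta}5\|Mw_n\|. \tag{8}$$
It follows that $\sum_{i<n}\tau_i^2\le\delta t_n+\kappa/2$. Since $X$ has speed at most $1$, Lemma 5(b) yields
$$\|w_n-X(t_n)\|\le q\qquad\text{whenever }\delta t_n\le\kappa/2. \tag{9}$$

*Step 5: runs with $\zeta\in Z$.* Here $\delta=0$, so (9) holds for all $n$. The distance from $X(t)$ to each zero of $M$ is nonincreasing. By (6), it is therefore always at least $r-1>q$.

If $t_n$ had a finite limit $t_\infty$, (9) would place the weak limit of the run within $q$ of $X(t_\infty)$. This is impossible, because the weak limit is a zero of $M$. Thus $t_n\to\infty$. In particular the run does not terminate, since after termination all $\tau_n$ would vanish.

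At the first index with $t_n\ge s_k$, (6) and (9) give $\|w_n-x_k\|\le q+2\le3q$. Letting $k\to\infty$, we obtain
$$h\big(R(\zeta,x_1)\big)\le3q. \tag{10}$$

*Step 6: damping of the rotating part.* Now let $k\ge2$, and suppose that
$$\delta=\delta_k:=\frac{\kappa}{2(s_k+1)}.$$
By (8) there is a first index $n_1$ with $t_{n_1}\ge s_k$. Estimate (9) applies at that index, and gives $\|w_{n_1}-x_k\|\le3q$.

The operator $A=M_k+\lambda_{k,1}J_k$ involves finitely many coordinates. By compactness there is $\eta>0$ such that
$$\|x\|\le3r,\quad\|Ax\|\le\eta\quad\Longrightarrow\quad\operatorname{dist}(x,A^{-1}(0))\le1.$$
By (7) and (8), there is an integer $N_k\ge1$, depending only on $\eta$, $\delta_k$ and the fixed data, such that some $n_2\in[n_1,n_1+N_k]$ satisfies $\|Mw_{n_2}\|\le\eta/2$. We require
$$12r\lambda_{k,2}\le\min\{\eta/2,\ 1/N_k\}.$$
The left side bounds $\|Mx-Ax\|$ on $\mathbb B(6r)$. Hence $w_{n_2}$ is within $1$ of a zero of $A$.

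The operator $A$ does not involve $c_k$, and its $a_k$-component is nonpositive by Lemma 2(b). Between the indices $n_1$ and $n_2$, the operator $M-A$ and the inertia together cause a displacement of at most $1+\rho=q$. Therefore $w_{n_2}$ has $|c_k|\le4q$ and $a_k\ge r-4q$.

Take the nearest zero of $A$ and reset its $c_k$-coordinate to $0$. This gives a point $x^*\in A^{-1}(0)\cap\mathbb B(6r)$ with
$$\|w_{n_2}-x^*\|\le5q,\qquad c_k^*=0,\qquad a_k^*\ge r-5q.$$
Since $\langle Ax^*,x^*\rangle=0$, the point $x^*$ lies in every cone of the earlier stages. So its blocks before $k$ vanish, $h^*\ge0$, and $M_kx^*=0$. It follows that $J_kx^*=0$, that is, $b_k^*=0$.

*Step 7: recording the deficit.* The orbit of $E_k$ from $x^*$ is
$$s\mapsto x^*-(1-e^{-s})\,\frac{[a_k^*-h^*]_+}{6}\,(\mathbf a_k-2\mathbf c_k-\mathbf h).$$
It keeps $a_k,c_k,h\ge0$ and $b_k=0$, so it stays in the zero set of $A+\lambda_{k,2}G_k$. At $s=1$ its $h$-coordinate is at least $h^*+[a_k^*-h^*]_+/10\ge a_k^*/10$.

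We require
$$288r^2\lambda_{k,3}\le\kappa,\qquad12r\lambda_{k,4}\le\lambda_{k,3}.$$
Let $Y(t)=S_M(t)x^*$ and $t^*=1/\lambda_{k,3}$. By (2), $h(Y(t^*))\ge a_k^*/10-1$. The $h$-component of $M$ is nonpositive, so the same bound holds for all $t\ge t^*$. The speed of $Y$ is at most $\|Mx^*\|\le12r\lambda_{k,3}$.

Restart the clock at $n_2$, and let $n_3$ be the first index at which it reaches $t^*$. Since $\tau_i\le1$,
$$\sum_{n_2\le i<n_3}\ell_i^2\le(12r\lambda_{k,3})^2(t^*+1)\le\kappa.$$
Lemma 5(b) places $w_{n_3}$ within $6q$ of the corresponding point of $Y$. After $n_3$, only the inertia can decrease $h$, by at most $\rho$ in total. Hence
$$h\big(R(\zeta,x_1)\big)\ge\frac{r-5q}{10}-8q>21q\qquad\text{whenever }\delta=\delta_k,\ k\ge2. \tag{11}$$

*Step 8: conclusion.* Let $\zeta\in Z$. The continuous function $\phi$ vanishes at $\zeta$, but does not vanish identically on any neighbourhood of $\zeta$. Since $\delta_k\to0$, every such neighbourhood contains a point at which $\delta=\delta_k$ for some $k\ge2$. By (10) and (11), the jump is at least $18q$. Finally,
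$$\operatorname{dist}\big((\zeta,x_1),EP\big)=2\sqrt2\,r<900q.$$
This proves (b). It also proves (c), because $\xi\le\xi_0$ was arbitrary. ∎

**Remark 1.** Since $EP$ is two-dimensional, $R$ is also discontinuous when its range carries the weak topology. The set $Z$ may fill a proportion of an interval arbitrarily close to $1$ in Lebesgue measure. A starting point drawn uniformly from the corresponding segment is then a point of discontinuity with probability close to $1$.

## 5. Application to Fixed Point Problems

A map $T:\mathcal E\to\mathcal E$ is a *strict pseudocontraction* exactly when $F=I-T$ is cocoercive, meaning that for some $C>0$,
$$\|Fx-Fy\|^2\le C\langle Fx-Fy,x-y\rangle\qquad(x,y\in\mathcal E). \tag{12}$$
Algorithm 1 then becomes the fixed point method of [1, Corollary 1], and Theorem 1(i) applies to it. Mann's iteration $x\mapsto x-Fx/C$ selects a fixed point nonexpansively. For Algorithm 1, the stepsize rule rules out any comparable estimate.

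**Theorem 3.** *Fix the parameters of Algorithm 1. There are $C,r>0$ with the following property. For every $\delta>0$ there are an operator $F$ on $\mathcal K=\mathbb R^4$, satisfying (12) and $F0=0$, and points $x,x'$ such that*
$$\|x\|=r,\qquad\|x-x'\|\le\delta,\qquad\|R(x)-R(x')\|\ge r/4.$$
*Consequently there is a strict pseudocontraction of $\ell^2$ for which $R$ is not uniformly continuous on some ball.*

**Proof.** Put $q=1+\rho$, $r=20q$ and $\lambda=\min\{1,\kappa\xi_0/(64r^3)\}$. Use coordinates $(a,b,c)\in\mathbb R\times\mathbb R^2\times\mathbb R$, with unit vectors as before. Let $J$ rotate $b$ by a right angle and annihilate $a$ and $c$. Let $G$ be a transfer from the $b$-plane to $\mathbf c$ with efficiency $1/2$. For $0<\varepsilon\le1$, define
$$A_\varepsilon=\varepsilon J+\lambda\varepsilon^2G,\qquad F=La\,\mathbf a+A_\varepsilon,\qquad x=r\mathbf b,\qquad x'=x+\delta\mathbf a.$$

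Write $\Delta$ for the difference between values at two points $y,y'$. Firm nonexpansiveness of the summands of $G$ gives
$$\langle\Delta G,\Delta y\rangle\ge\max\{\|\Delta G\|^2,\ \omega_m\|\Delta b\|^2\}.$$
Hence $A_\varepsilon$ satisfies (12) with the constant $C_0=2+2/(\lambda\omega_m)$, and $F$ satisfies it with $C=\max\{L,C_0\}$. Neither constant depends on $\varepsilon$.

To choose $L$, note that $\Theta(s)=\mu(s+s^{-1})/2$ maps $[1,\infty)$ increasingly onto $[\mu,\infty)$, with $\Theta(s)\le\mu s$. Thus $1$ has arbitrarily large iterated preimages in $[1,\infty)$. Fix $L\ge\max\{2,C_0r^2/\kappa\}$ such that $\xi_0L$ is one of them. Then $F$ is $L$-Lipschitz.

*The run from $x$.* This run stays in $\{a=0\}$, where $F$ is $2\varepsilon$-Lipschitz. For small $\varepsilon$ its stepsize therefore stays equal to $\xi_0$. Lemma 5(a) gives $\|w_n\|\le2r$, $\|v_n\|\le4r$ and $\kappa\sum D_n\le4r^2$.

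If $\varepsilon\le1/(4r)$ and $\|b(w_n)\|\ge1$, then $\sqrt{D_n}\ge\xi_0\|Fw_n\|\ge\xi_0\varepsilon/2$. So $\|b(w_n)\|<1$ for some $n\le16r^2/(\kappa\xi_0^2\varepsilon^2)$. At that index,
$$|c(w_n)|\le\rho+4rn\xi_0\lambda\varepsilon^2\le q.$$
Thus $\|w_n\|\le2q$, and Lemma 5(a) gives $\|R(x)\|\le3q$.

*The run from $x'$.* First set $\varepsilon=0$, so that only the coordinate $a$ moves. While $s=\xi_nL\ge1$, we have
$$a(v_n)=(1-s)a(w_n),\qquad a(z_n)=(1-s+s^2)a(w_n)\ge a(w_n)>0.$$
Positivity persists by induction, because $a(u_n)$ is nondecreasing and so the inertial term is nonnegative. Substitution in the stepsize rule gives $\xi_{n+1}L=\Theta(s)$.

By the choice of $L$, there is an index $N$, independent of $\delta$, with $\xi_NL=\mu$ and $\|w_N-x\|=O(\delta)$. We may decrease $\delta$ so that $\|w_N-x\|<1$. The first $N$ steps have $D_n>0$, so they depend continuously on $\varepsilon$. Hence, for small $\varepsilon>0$,
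$$\xi_NL<(1+\mu)/2,\qquad\|w_N-x\|<1.$$
All indices $n\ge N$ are then good, since $\xi_{n+1}\ge\mu/L$.

The orbit $X(t)=S_F(t)x=\exp(-\varepsilon tJ)S_G(\lambda\varepsilon^2t)x$ converges to a point of norm at least $r/2$. Cocoercivity of $A_\varepsilon$ gives $\int_0^\infty\|\dot X\|^2\,dt\le C_0r^2/2$. Apply Lemma 5(b) with $g=1$. Since $\beta\mu/L\le\tau_n\le1/L$, the clock tends to infinity and
$$\sum_n\ell_n^2\le C_0r^2/(2L)\le\kappa.$$
We obtain $\|R(x')\|\ge r/2-2q=8q$. Therefore $\|R(x)-R(x')\|\ge5q=r/4$.

For the last assertion, take the Hilbert direct sum of these operators over $\delta=1/j$, $j\ge1$. It satisfies (12), and a run started in one summand stays in that summand. ∎

## 6. Variational Inequalities in Continuous Time

A Lipschitz operator is monotone exactly when its flow is nonexpansive. Pseudomonotonicity has a parallel characterization, in which each orbit keeps its own clock. A *time change* is a continuous nondecreasing surjection of $[0,\infty)$ onto itself.

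**Theorem 4.** *A Lipschitz operator $F:\mathcal E\to\mathcal E$ is pseudomonotone on $\mathcal E$ if and only if, for any two orbits $X,Y$ and any $\varepsilon>0$, there are time changes $\pi_1,\pi_2$ such that*
$$\sup_{u\ge0}\|X(\pi_1(u))-Y(\pi_2(u))\|\le\|X(0)-Y(0)\|+\varepsilon. \tag{13}$$
*In that case, if $X$ and $Y$ converge weakly, their limits are at distance at most $\|X(0)-Y(0)\|$.*

**Proof.** Put $\psi(s,t)=\frac12\|X(s)-Y(t)\|^2$. Then
$$\partial_s\psi=\langle FX,Y-X\rangle,\qquad\partial_t\psi=\langle FY,X-Y\rangle.$$

Suppose that $F$ is pseudomonotone. We claim that, for any $(s_0,t_0)$ and $\eta>0$, there is a finite staircase from $(s_0,t_0)$ to the line $t=t_0+1$, nondecreasing in both coordinates, on which $\psi\le\psi(s_0,t_0)+2\eta$.

Freeze $y=Y(t)$, and increase $s$ as long as $\partial_t\psi>\eta$. During this motion, pseudomonotonicity gives $\partial_s\psi\le0$, so $X(s)$ stays bounded. By continuity there is $d>0$ such that, throughout the motion,
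$$\langle Fy',X(s)-y'\rangle\ge0\qquad\text{for all }y'\text{ with }\|y'-y\|\le d.$$
Hence $\langle FX(s),y'-X(s)\rangle\le0$ for all these $y'$. Maximizing over $y'$ gives
$$\partial_s\psi\le-d\,\|\dot X(s)\|.$$

If the motion never ended, $X$ would have finite length and would converge in norm to a zero $p$ of $F$. Pseudomonotonicity would give $\langle Fy,p-y\rangle\le0$, contradicting $\partial_t\psi>\eta$. So we reach a point where $\partial_t\psi\le\eta$.

Now freeze $s$ and increase $t$ by $1/m$. Perform these two motions $m$ times. The $s$-motions do not increase $\psi$. Hence $\|X-Y\|$ never exceeds its initial value plus the length of $Y$ on $[t_0,t_0+1]$. On the $t$-segments, $\partial_t\psi$ is therefore Lipschitz in $t$, with a constant $C$ independent of $m$. The total increase of $\psi$ is at most $\eta+C/m$. Taking $m$ large proves the claim.

Apply the claim alternately to $Y$ and $X$, with tolerances $\eta$ whose sum is sufficiently small. Both coordinates of the resulting staircase tend to infinity. Parametrizing it by $s+t$ gives (13). The assertion about limits follows from weak lower semicontinuity of the norm.

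Conversely, assume (13), and let $\langle Fx,y-x\rangle\ge0$. We must show that $\langle Fy,x-y\rangle\le0$. Let $X,Y$ start at $x,y$.

- If $\langle Fx,y-x\rangle>0$ and the conclusion fails, both partial derivatives of $\psi$ are positive near $(0,0)$. Every pair of time changes then increases $\psi$ by at least a fixed amount, contrary to (13).
- If $\langle Fx,y-x\rangle=0$ and $Fx\ne0$, apply the first case to $y+\eta Fx$ and let $\eta\downarrow0$.
- If $Fx=0$, then $X$ is constant, and (13) gives $\|Y(t)-x\|\le\|y-x\|$ for all $t$. Differentiate at $t=0$. ∎

**Corollary 1.** *For the operator $F$ of Theorem 2, every orbit converges weakly to a solution, and the limit depends nonexpansively on the starting point.*

**Proof.** Along an orbit of $M$ we have $\frac{d}{dt}\|X\|^2=-2\sigma(X)$. Thus $\sigma(X(t))$ is integrable. It is also Lipschitz, so it tends to zero. Weak cluster points are therefore zeros of $M$, and Opial's lemma gives weak convergence. Since $g$ is continuous and positive off the zero set, the orbits of $F$ traverse these same curves in full. Now apply Theorem 4. ∎

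## 7. Conclusions

Pseudomonotonicity is as good as monotonicity for the weak convergence of Algorithm 1, but not for the continuity of the selected solution. Under (f1)–(f5), the selection is continuous at every non-terminating starting point if the problem is monotone or finite-dimensional. In the monotone case it need not be uniformly continuous on bounded sets.

For one pseudomonotone problem in $\ell^2$, the selection has jumps whose size is bounded below for all small stepsizes, although the differential equation selects its solution nonexpansively. We have not treated starting points whose inertial run terminates, or a version of Theorem 4 with constraints.
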